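# The Log-Concave Background of a Sum of Nearly Gaussian Vectors: Three Terms Suffice in Every Dimension, Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias-Castro and Jiang (2021) take the background of a density to be its heaviest log-concave mixture component. The weight of this component can be zero for a density that is arbitrarily close to the Gaussian in total variation. We ask whether adding independent terms restores it. Consider $q\ge3$ independent random vectors with densities, whose total variation distances to the standard Gaussian add up to $\varepsilon$. We show that their sum has log-concave weight at least $1-\frac{q+2}{q-2}\varepsilon$, in every dimension and with no smoothness or moment assumption. The constant cannot be smaller than 1. We also prove a version for the reverse relative entropy, with the optimal constant. For $q=2$ both statements fail: in high dimension, the terms can be arbitrarily close to Gaussian while the weight is arbitrarily close to zero. The total variation bound is a density version of Talagrand's convexity conjecture, whose original form, for sets, was recently proved by Hua, Song and Tudose.

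## 1 Introduction

### 1.1 The log-concave background

Patra and Sen (2016) separate background from signal in a two-component mixture by giving a known background density as much weight as possible. Arias-Castro and Jiang (2021) replace the known density with a shape constraint. For log-concavity, their construction assigns to a density $f$ the weight
$$
\pi_0(f):=\sup\Big\{\int h:\ h\text{ is log-concave and }0\le h\le f\text{ a.e.}\Big\}.
$$
They work on the line and point out that the approach extends to other spaces. We work on $\mathbb R^d$. The weight is unchanged by invertible affine transformations.

The weight is very sensitive to small perturbations. In one of their simulations, oscillations in a kernel estimate bring it down from $0.931$ to $0.807$, and their consistency theorem assumes locally uniform relative error. Closeness in total variation is not enough. If we delete a dense open set of tiny measure from the Gaussian density and renormalize, the weight falls from 1 to 0.

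### 1.2 Does summation restore the background?

In multiple testing, a log-concave null distribution is plausible largely because test statistics are sums, and sums are nearly Gaussian. The example above shows that a normal approximation in total variation does not justify this reasoning. But a sum has more structure than its distance to the Gaussian records. This suggests the following question.

> If each of a few independent terms is nearly Gaussian, must their sum have log-concave weight near 1, whatever the dimension? How many terms does it take?

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\phi$ its density. Throughout, $X_1,\dots,X_q$ are independent with densities $f_1,\dots,f_q$, and $f$ is the density of $(X_1+\dots+X_q)/\sqrt q$. We write $\mathrm{TV}(g,\phi)=\frac12\int|g-\phi|$ and $\mathrm{KL}(\phi\,\|\,g)=\int\phi\log(\phi/g)$. Applied to random vectors, $\mathrm{KL}$ refers to their laws.

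### 1.3 Our contribution

The answer is three. For every $q\ge3$, every $d$, and all densities $f_1,\dots,f_q$, we prove in Section 4 that
$$
\pi_0(f)\ \ge\ 1-\frac{q+2}{q-2}\sum_{i=1}^q\mathrm{TV}(f_i,\phi), \tag{1}
$$
$$
\pi_0(f)\ \ge\ \exp\Big(-\sum_{i=1}^q\mathrm{KL}(\phi\,\|\,f_i)\Big). \tag{2}
$$
The constant 1 in the exponent of (2) is optimal. The constant in (1) cannot be replaced by a number below 1, so it is asymptotically optimal as $q\to\infty$. In Section 5 we show that for $q=2$ the weight can be arbitrarily small even when both divergences are arbitrarily small.

By affine invariance, the terms may instead be compared with any nondegenerate Gaussians that share a covariance matrix. In particular, let $S_m$ be a sum of $m$ i.i.d. vectors, and suppose it has a density within $\varepsilon$ of a Gaussian in total variation. Then $S_{3m}$ has weight at least $1-15\varepsilon$. So a central limit theorem in total variation yields a log-concave background, with no further dependence on the dimension. A Gaussian background would not do here, since a sum of bounded terms has no Gaussian component.

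The proof has two parts. In Section 2 we construct a candidate background. Each point $x$ of its support is the mean of a random point $x+\Delta$ at which the defects of the $f_i$ are small on average, with a margin of $\frac12\mathbb E|\Delta|^2$ in the exponent. In Section 3 we move the sum from $x+\Delta$ to $x$ without changing the law of any single term. The cost in entropy is less than that margin.

### 1.4 More related work

Measuring fit by the largest mixture weight that a model can carry goes back at least to Rudas, Clogg and Lindsay (1994). We know of no earlier dimension-free lower bound on $\pi_0$ under hypotheses like ours.

The closest results concern sets. Talagrand (1995) asked whether a bounded number of Minkowski sums of a set of large Gaussian measure must contain a large convex set. He showed that two summands are not enough. Building on Song (2026), Hua, Song and Tudose (2026) answered the question positively. They prove that a vector dominated by a standard Gaussian in convex order is a sum of three dependent standard Gaussians. They deduce that, for closed $A$ with $\gamma(A)>5/6$, the set $4(A+A+A)$ contains a convex body of measure at least $1/2$. Further results for sets appear in Mazhar (2026) and Ercan (2026).

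In our terms, these results find a convex set inside the *support* of a convolution. Inequality (1) finds a log-concave function beneath its *density*, carrying nearly all the mass. This requires a lower bound on the probability of the representations of each point, for which we need a coupling of controlled entropy. A statement for sets follows as a by-product (Remark 1).

Several ideas are borrowed. Viewing a point as the mean of a strongly log-concave piece of the Gaussian is central to Hua, Song and Tudose (2026), and Song (2026) builds couplings from stochastic integrals. The criterion in Section 2 is a density power divergence (Basu et al., 1998). We analyze it by convex perturbations, as is customary for log-concave projections (Dümbgen et al., 2011), and our use of barycenters of caps resembles zonoid trimming (Koshevoy and Mosler, 1997). The embedding and the entropy estimate in Section 3 follow Eldan, Mikulincer and Zhai (2020), who build on Föllmer (1985), Eldan (2013) and Lehec (2013).

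## 2 A log-concave projection

A random vector is *$\alpha$-strongly log-concave* if it has a density equal to $e^{-\alpha|x|^2/2}$ times a log-concave function. Its covariance matrix is then at most $\alpha^{-1}I$ (Brascamp and Lieb, 1976).

Think of a function $b\ge0$ as the fraction of Gaussian mass missing at each point. When $\theta=1$, the next lemma fits a log-concave function $\phi e^{-\psi}$ to the signed density $(1-b)\phi$.

**Lemma 1.** *Let $\theta\in(0,1]$ and $\kappa\in(0,1)$. Let $b\ge0$ be measurable, with $\delta:=\int b\,d\gamma<1/(1+\kappa)$. There are an open convex set $K$ and a function $\psi:K\to[0,\infty)$ such that $\psi(x)+\theta|x|^2/2$ is convex and*
$$
\int_Ke^{-\psi}\,d\gamma\ \ge\ 1-(1+\kappa)\delta. \tag{3}
$$
*Moreover, for every $x\in K$ and $\eta>0$, there is a bounded, centered, $(1-\kappa)$-strongly log-concave random vector $\Delta$ such that*
$$
1-\mathbb E\,b(x+\Delta)\ \ge\ \exp\Big(-\psi(x)-\eta+\frac\theta2\,\mathbb E|\Delta|^2\Big). \tag{4}
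$$

*Proof.* Let $\mathcal G$ be the class of functions $g(s)=\exp(\theta|s|^2/2-V(s))$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex and $g\le2$. We maximize over $\mathcal G$ the functional
$$
J(g):=\int\Big(\frac{(1-b)\,g^\kappa}{\kappa}-\frac{g^{1+\kappa}}{1+\kappa}\Big)\,d\gamma .
$$

*A maximizer exists.* For $g\in\mathcal G$, the function $e^{-V}$ is at most 2 and is unimodal on every line, so its variation on every line is at most 4. On any fixed ball, translating it by $y$ therefore changes it by $O(|y|)$ in $L^1$, uniformly over $\mathcal G$. By the Kolmogorov–Riesz theorem and a diagonal argument, some maximizing sequence $(g_k)$ converges a.e. The function $g:=\liminf g_k$ lies in $\mathcal G$, because an upper limit of convex functions is convex. By dominated convergence it maximizes $J$. In particular,
$$
J(g)\ge J(1)=\frac{1-(1+\kappa)\delta}{\kappa(1+\kappa)}>0. \tag{5}
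$$
Hence the interior $K$ of $\{V<\infty\}$ is nonempty. We set $V=\infty$ outside $K$, which changes $g$ only on a null set, and put $\psi:=-\log g$ on $K$.

*Construction of $\Delta$.* Fix $x\in K$ and $\eta>0$. For $\lambda\in\mathbb R^d$, define
$$
\ell_\lambda(s):=V(x)+\eta+\langle\lambda,s-x\rangle,\qquad
\chi_\lambda:=(\ell_\lambda-V)_+,\qquad
F(\lambda):=\int\chi_\lambda^2\,g^\kappa\,d\gamma .
$$
Since $V(s)\ge\theta|s|^2/2-\log2$, the function $\chi_\lambda$ is bounded and has bounded support, locally uniformly in $\lambda$. Thus $F$ is differentiable. On a small ball around $x$, we have $V\le V(x)+\eta$, hence $\chi_\lambda(s)\ge\langle\lambda,s-x\rangle_+$, and $g$ is bounded away from zero. Therefore $F(\lambda)\to\infty$ as $|\lambda|\to\infty$.

Take a minimizer of $F$, and write $\ell,\chi$ for the corresponding functions. The equation $\nabla F=0$ reads
$$
\int(s-x)\,\chi(s)\,g(s)^\kappa\,\gamma(ds)=0 .
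$$
As $\chi>0$ near $x$, we can let $x+\Delta$ have density proportional to
$$
\chi\, g^\kappa\phi\ \propto\ (\ell-V)_+\;e^{-\kappa V}\;e^{-(1-\kappa\theta)|s|^2/2}.
$$
Then $\Delta$ is bounded and centered. It is $(1-\kappa)$-strongly log-concave, because the positive part of a concave function is log-concave.

*Proof of (4).* For $t\in[0,1]$, the function $V+t\chi$ equals $\max\{V,(1-t)V+t\ell\}$ on $K$, so it is convex. Hence $ge^{-t\chi}\in\mathcal G$, and the right derivative of $J(ge^{-t\chi})$ at $t=0$ is nonpositive:
$$
\int\big(g-(1-b)\big)\,\chi\,g^\kappa\,d\gamma\le0 .
$$
Together with Jensen's inequality, this gives
$$
1-\mathbb E\,b(x+\Delta)\ \ge\ \mathbb E\,g(x+\Delta)\ \ge\ \exp\Big(\frac\theta2|x|^2+\frac\theta2\mathbb E|\Delta|^2-\mathbb E\,V(x+\Delta)\Big).
$$
We have $V\le\ell$ wherever $\chi>0$, so $\mathbb E\,V(x+\Delta)\le\ell(x)=V(x)+\eta$. This proves (4).

*Proof of (3).* Since $b\ge0$ and $\eta$ is arbitrary, (4) shows that $\psi\ge0$, that is, $g\le1$. Thus $tg\in\mathcal G$ for $0<t\le2$. Differentiating $J(tg)$ at $t=1$ gives $\int(1-b)g^\kappa\,d\gamma=\int g^{1+\kappa}\,d\gamma$. Consequently
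$$
\int g\,d\gamma\ \ge\ \int g^{1+\kappa}\,d\gamma=\kappa(1+\kappa)J(g),
$$
and (3) follows from (5). ∎

## 3 A coupling with zero sum

Let $G_1,\dots,G_q$ be independent with law $\gamma$, and write
$$
G_i=\frac S{\sqrt q}+Z_i,\qquad S:=\frac{G_1+\dots+G_q}{\sqrt q}.
$$
Then $S$ has law $\gamma$. It is independent of $Z=(Z_1,\dots,Z_q)$, which is a standard Gaussian vector of the subspace
$$
\mathcal Z:=\{z\in(\mathbb R^d)^q: z_1+\dots+z_q=0\}.
$$
Adding $\Delta/\sqrt q$ to every $Z_i$ moves $Z$ out of $\mathcal Z$. We show that the resulting marginal laws can nevertheless be realized inside $\mathcal Z$, at a small cost in entropy. This is the step that needs three terms.

**Lemma 2.** *Let $q\ge3$ and $c:=3.9/(q+2)$. Let $\Delta$ be bounded, centered, $0.99$-strongly log-concave, and independent of $Z$. There is a random vector $Y$ in $\mathcal Z$ such that each $Y_i$ has the law of $Z_i+\Delta/\sqrt q$, and*
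$$
\mathrm{KL}(Y\,\|\,Z)\ \le\ \frac c2\,\mathbb E|\Delta|^2 .
$$

*Proof.* Below, $\|\cdot\|$ is the Hilbert–Schmidt norm. Put
$$
\xi:=\frac{\Delta}{\sqrt{q-1}},\qquad \tau:=\frac1{0.99(q-1)},\qquad \beta:=\frac1{q(q-2)},\qquad \rho:=\frac{\tau(2+\tau)}{q-1}<0.64 .
$$
The vector $\xi$ is $\tau^{-1}$-strongly log-concave.

*A martingale for one marginal.* For $t\in[0,1]$ and $y\in\mathbb R^d$, reweight the law of $\xi$ by $\exp(\langle y,\xi\rangle-t|\xi|^2/2)$. Let $a(t,y)$ and $\Sigma(t,y)$ be the mean and covariance of the resulting probability measure. As $\xi$ is bounded, these are smooth functions with bounded derivatives. We have $\nabla_ya=\Sigma$ and, by the Brascamp–Lieb bound,
$$
0\preceq\Sigma(t,y)\preceq\frac{\tau}{1+\tau t}\,I. \tag{6}
$$

Let $R_t:=t\xi+B_t$, where $B$ is a standard Brownian motion independent of $\xi$. By Bayes' formula, $a_t:=a(t,R_t)$ and $\Sigma_t:=\Sigma(t,R_t)$ are the conditional mean and covariance of $\xi$ given $(R_s)_{s\le t}$. The innovation process $\tilde B_t:=R_t-\int_0^ta_s\,ds$ is a Brownian motion in the filtration of $R$ (Liptser and Shiryaev, 2001, Ch. 7). Since $(a_t)$ is a martingale, Itô's formula gives $da_t=\Sigma_t\,d\tilde B_t$. Hence $M_t:=R_t+(1-t)a_t$ satisfies
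$$
M_0=0,\qquad M_1=\xi+B_1,\qquad dM_t=\big(I+(1-t)\Sigma_t\big)\,d\tilde B_t .
$$

The map $y\mapsto y+(1-t)a(t,y)$ is the gradient of a smooth function with Hessian at least $I$. It is therefore a diffeomorphism of $\mathbb R^d$ with a 1-Lipschitz inverse. So we can write
$$
I+(1-t)\Sigma_t=\Gamma(t,M_t),
$$
where $\Gamma$ is continuous, is Lipschitz in its second argument uniformly in $t$, and satisfies $I\preceq\Gamma\preceq(1+\tau)I$.

Let $\nu(t):=\mathbb E\operatorname{tr}\Sigma_t=\mathbb E|\xi|^2-\mathbb E|a_t|^2$. Itô's isometry and (6) give
$$
-\nu'(t)=\mathbb E\|\Sigma_t\|^2\le\frac{\tau\,\nu(t)}{1+\tau t},
$$
so that $\nu(t)\ge\nu(0)/(1+\tau t)$. Integrating by parts,
$$
\int_0^1(1-t)\,\mathbb E\|\Sigma_t\|^2\,dt=\nu(0)-\int_0^1\nu(t)\,dt\ \le\ \Big(1-\frac{\log(1+\tau)}\tau\Big)\frac{\mathbb E|\Delta|^2}{q-1}. \tag{7}
$$

*Joining $q$ copies.* Let $e_1,\dots,e_q\in\mathbb R^{q-1}$ be unit vectors with $\langle e_i,e_j\rangle=-1/(q-1)$ for $i\ne j$. Then $\sum_ie_i=0$ and $\sum_ie_ie_i^\top=\frac q{q-1}I$. Set $U_i:=e_i^\top\otimes I_d$. The map
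$$
\iota(w):=\sqrt{\tfrac{q-1}q}\;(U_1w,\dots,U_qw)
$$
is an isometry from $\mathbb R^{q-1}\otimes\mathbb R^d$ onto $\mathcal Z$.

Let $T_i:=e_ie_i^\top-\beta(I-e_ie_i^\top)$. Using $1+\beta=(q-1)^2\beta$, we find
$$
e_j^\top T_ie_j=\mathbf 1\{i=j\},\qquad \operatorname{tr}T_i^2=1+\frac\beta q,\qquad \operatorname{tr}T_iT_j=-\beta\Big(1-\frac1q\Big)<0\quad(i\ne j).
$$
Define
$$
P_i(t,w):=\Gamma(t,U_iw)^2-I,\qquad H(t,w):=\sum_{i=1}^qT_i\otimes P_i(t,w).
$$
We have $0\preceq P_i\preceq\tau(2+\tau)I$, and in particular $\operatorname{tr}P_iP_j\ge0$. It follows that
$$
U_iHU_i^\top=P_i,\qquad \|H\|^2\le\Big(1+\frac\beta q\Big)\sum_i\|P_i\|^2, \tag{8}
$$
and also that
$$
H\succeq-\beta\,\tau(2+\tau)\sum_i(I-e_ie_i^\top)\otimes I_d=-\rho I .
$$

Thus $\Lambda:=(I+H)^{1/2}$ is well defined, bounded, and Lipschitz in $w$. Let $W$ be a standard Brownian motion in $\mathbb R^{q-1}\otimes\mathbb R^d$, and let $N$ be the strong solution of
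$$
dN_t=\Lambda(t,N_t)\,dW_t,\qquad N_0=0 .
$$
By (8), $U_i\Lambda(t,w)^2U_i^\top=\Gamma(t,U_iw)^2$. Lévy's characterization then shows that
$$
B^i_t:=\int_0^t\Gamma(s,U_iN_s)^{-1}\,d(U_iN_s)
$$
is a standard Brownian motion. So $U_iN$ solves $d(U_iN_t)=\Gamma(t,U_iN_t)\,dB^i_t$, the same Lipschitz equation as $M$, and has the same law as $M$.

Put $Y:=\iota(N_1)\in\mathcal Z$. Each $Y_i$ has the law of $\sqrt{(q-1)/q}\,(B_1+\xi)$, which is the law of $Z_i+\Delta/\sqrt q$.

*The entropy.* Comparing eigenvalues gives
$$
\|\Lambda-I\|\le\frac{\|H\|}{1+\sqrt{1-\rho}},\qquad \|P_i(t,w)\|\le(2+\tau)\,\|\Gamma(t,U_iw)-I\| .
$$
Write $\Lambda_t:=\Lambda(t,N_t)$. Since $U_iN_t$ has the law of $M_t$, these bounds and (8) yield
$$
\mathbb E\|\Lambda_t-I\|^2\le(q+\beta)\Big(\frac{2+\tau}{1+\sqrt{1-\rho}}\Big)^2(1-t)^2\,\mathbb E\|\Sigma_t\|^2. \tag{9}
$$
Hence $D_t:=\int_0^t(1-s)^{-1}(\Lambda_s-I)\,dW_s$ is a square-integrable martingale on $[0,1]$. Integration by parts gives $N_1=W_1+\int_0^1D_t\,dt$.

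For any adapted square-integrable drift $D$, the relative entropy of $W_1+\int_0^1D_t\,dt$ with respect to $W_1$ is at most $\frac12\int_0^1\mathbb E|D_t|^2\,dt$. This is a consequence of Girsanov's theorem (Lehec, 2013; Eldan, Mikulincer and Zhai, 2020). As $\iota(W_1)$ has the law of $Z$, we obtain
$$
\mathrm{KL}(Y\,\|\,Z)\le\frac12\int_0^1\mathbb E|D_t|^2\,dt=\frac12\int_0^1\frac{\mathbb E\|\Lambda_s-I\|^2}{1-s}\,ds .
$$
By (9) and (7), this is at most $\frac12\mathbb E|\Delta|^2$ times
$$
\frac{q+\beta}{q-1}\cdot\Big(\frac{2+\tau}{1+\sqrt{1-\rho}}\Big)^2\cdot\Big(1-\frac{\log(1+\tau)}\tau\Big).
$$
For $q=3$, the three factors are at most $5/3$, $2.44$ and $0.191$, so their product is below $0.78=c$. For $q\ge4$, they are at most $11/8$, $1.6$ and $\tau/2$, so their product is below $1.12/(q-1)\le c$. ∎

## 4 Sums of three or more terms

For Borel functions $r_1,\dots,r_q\ge0$, define
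$$
u(x):=\mathbb E\prod_{i=1}^qr_i\Big(\frac x{\sqrt q}+Z_i\Big). \tag{10}
$$
For every Borel set $A$, we have $\int_Au\,d\gamma=\mathbb E\big[\mathbf 1_A(S)\prod_ir_i(G_i)\big]$. So $f=\phi u$ a.e. when $r_i=f_i/\phi$, and $f\ge\phi u$ a.e. when $r_i\le f_i/\phi$. We therefore need pointwise lower bounds on $u$. In this section, $c=3.9/(q+2)$.

### 4.1 Total variation

**Theorem 1.** *For all $q\ge3$, $d\ge1$, and densities $f_1,\dots,f_q$ on $\mathbb R^d$,*
$$
\pi_0(f)\ge1-\frac{q+2}{q-2}\sum_{i=1}^q\mathrm{TV}(f_i,\phi).
$$

*Proof.* Let $\varepsilon:=\sum_i\mathrm{TV}(f_i,\phi)$. We may assume that $\frac{q+2}{q-2}\varepsilon<1$. Take $r_i:=\min\{f_i/\phi,1\}$ and
$$
b_0(s):=\sum_{i=1}^q\mathbb E\Big[1-r_i\Big(\frac s{\sqrt q}+Z_i\Big)\Big], \tag{11}
$$
so that $\int b_0\,d\gamma=\varepsilon$. Since $1/(1-c)=(q+2)/(q-1.9)$, we can choose $\kappa\in(0,0.01]$ with
$$
\frac{1+\kappa}{1-c}\le\frac{q+2}{q-2}.
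$$
Apply Lemma 1 with $\theta=1$ and $b=b_0/(1-c)$. The function $h:=\phi e^{-\psi}\mathbf 1_K$ is log-concave, and $\int h\ge1-\frac{q+2}{q-2}\varepsilon$. It remains to show that $u\ge e^{-\psi}$ on $K$.

Fix $x\in K$ and $\eta>0$. Take $\Delta$ from Lemma 1 and $Y$ from Lemma 2, and put
$$
v:=\tfrac12\mathbb E|\Delta|^2,\qquad p:=\mathbb E\prod_{i=1}^qr_i\Big(\frac x{\sqrt q}+Y_i\Big),\qquad p_*:=\frac{p-c}{1-c}.
$$
For numbers in $[0,1]$ we have $1-\prod_ir_i\le\sum_i(1-r_i)$. The marginal laws of $Y$ therefore give
$$
1-p\le\mathbb E\,b_0(x+\Delta). \tag{12}
$$
By (4),
$$
p_*=1-\frac{1-p}{1-c}\ \ge\ 1-\mathbb E\,b(x+\Delta)\ \ge\ e^{-\psi(x)-\eta+v}. \tag{13}
$$
In particular, $p_*\in(0,1]$.

Let $\mathrm{kl}(\cdot,\cdot)$ denote the relative entropy between Bernoulli laws. Given $z\in\mathcal Z$, toss a coin with success probability $\prod_ir_i(x/\sqrt q+z_i)$. The overall success probability is $p$ when $z=Y$, and $u(x)$ when $z=Z$. The data processing inequality and Lemma 2 give
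$$
\mathrm{kl}(p,u(x))\le\mathrm{KL}(Y\,\|\,Z)\le cv .
$$
On the other hand, $p=c+(1-c)p_*$ and $1-p=(1-c)(1-p_*)$, which imply
$$
\mathrm{kl}(p,u(x))=\mathrm{kl}(p,p_*)+(1-c)\,\mathrm{kl}(p_*,u(x))+c\log\frac{p_*}{u(x)}\ \ge\ c\log\frac{p_*}{u(x)} .
$$
Hence $u(x)\ge p_*e^{-v}$. By (13), $u(x)\ge e^{-\psi(x)-\eta}$. Letting $\eta\to0$ completes the proof. ∎

*Remark 1.* The same argument applies to sets. Let $q\ge3$, and let $A_1,\dots,A_q$ be Borel sets with $\sum_i\gamma(A_i^{\mathsf c})<\varepsilon<1$. Take $r_i=\mathbf 1_{A_i}$ in (11), and apply Lemma 1 with $b=b_0$, $\theta=1$ and $\kappa$ small. Then $\gamma(K)\ge1-\varepsilon$. For $x\in K$, (4) and (12) give $p>0$. So with positive probability $x/\sqrt q+Y_i\in A_i$ for all $i$, and these points add up to $\sqrt q\,x$. Thus
$$
K\subset\frac{A_1+\dots+A_q}{\sqrt q}.
$$
This gives another proof that Talagrand's question has a positive answer, as first shown by Hua, Song and Tudose (2026).

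### 4.2 Relative entropy

The next bound remains informative when the total variation distances are large.

**Theorem 2.** *For all $q\ge3$, $d\ge1$, and densities $f_1,\dots,f_q$ on $\mathbb R^d$,*
$$
\pi_0(f)\ge\exp\Big(-\sum_{i=1}^q\mathrm{KL}(\phi\,\|\,f_i)\Big).
$$

*Proof.* We may assume that the sum is finite, so that each $\log(f_i/\phi)$ is $\gamma$-integrable. For $L\ge1$, take $r_i:=\min\{f_i/(L\phi),1\}$ in (10). Then $f\ge L^q\phi u$ a.e. This time, let
$$
b_0(s):=-\sum_{i=1}^q\mathbb E\log r_i\Big(\frac s{\sqrt q}+Z_i\Big)\ge0,\qquad \delta_L:=\int b_0\,d\gamma<\infty .
$$
Choose $\theta\in(0,0.01]$ with $(1+\theta)\theta\delta_L<1$. Apply Lemma 1 with $\kappa=\theta$ and $b=\theta b_0$.

Fix $x\in K$ and $\eta>0$. Take $\Delta$ and $Y$ from the two lemmas, and let $v:=\frac12\mathbb E|\Delta|^2$. From (4) and $1-t\le e^{-t}$, we get
$$
\mathbb E\,b_0(x+\Delta)+v\le\frac{\psi(x)+\eta}\theta .
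$$
The Gibbs variational inequality and Lemma 2 give
$$
\log u(x)\ \ge\ \sum_{i=1}^q\mathbb E\log r_i\Big(\frac x{\sqrt q}+Y_i\Big)-\mathrm{KL}(Y\,\|\,Z)\ \ge\ -\mathbb E\,b_0(x+\Delta)-v .
$$
Letting $\eta\to0$, we conclude that $u\ge e^{-\psi/\theta}$ on $K$.

The function $L^q\phi e^{-\psi/\theta}\mathbf 1_K$ is log-concave and lies below $f$ a.e. By Jensen's inequality and (3),
$$
\pi_0(f)\ \ge\ L^q\Big(\int_Ke^{-\psi}\,d\gamma\Big)^{1/\theta}\ \ge\ L^q\big(1-(1+\theta)\theta\delta_L\big)^{1/\theta}.
$$
As $\theta\to0$, the right side tends to
$$
L^qe^{-\delta_L}=\exp\Big(\sum_{i=1}^q\int\log\min\{f_i/\phi,L\}\,d\gamma\Big).
$$
The result follows by monotone convergence as $L\to\infty$. ∎

### 4.3 Sharpness of the constants

Take $d=1$, $0<\varepsilon\le1/(q+1)$, and
$$
f_i=(1-\varepsilon)\phi+\varepsilon\,\phi(\cdot-L\sqrt q).
$$
Then $\mathrm{TV}(f_i,\phi)\le\varepsilon$ and $\mathrm{KL}(\phi\,\|\,f_i)\le-\log(1-\varepsilon)$. The density $f$ is a mixture of the densities $\phi(\cdot-kL)$, $0\le k\le q$. Its weights are binomial, and the largest is $(1-\varepsilon)^q$.

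Let $h$ be log-concave with $h\le f$ a.e. At each point $(k+\frac12)L$, $k\in\mathbb Z$, we have $f\le\phi(L/2)$. So the interval $\{h>\phi(L/2)\}$ lies between two consecutive such points. As $L\to\infty$, its mass under $f$ is at most $(1-\varepsilon)^q+o(1)$. Outside this interval, $h$ has mass at most $\int\min\{f,\phi(L/2)\}=o(1)$. Hence
$$
\limsup_{L\to\infty}\pi_0(f)\le(1-\varepsilon)^q .
$$
Thus Theorem 2 is an equality in the limit. Letting $\varepsilon\to0$ shows that the constant in Theorem 1 cannot be below 1.

## 5 Sums of two terms

In a fixed dimension, two terms are enough. Let $q=2$, and define $r_i$, $b_0$ and $\varepsilon$ as in the proof of Theorem 1. The density of $x/\sqrt2+Z_i$ with respect to $\gamma$ is at most $2^{d/2}e^{|x|^2/2}$. From $u\ge1-b_0$ we obtain
$$
f\ge(\phi-\pi^{-d/2}\varepsilon)_+\quad\text{a.e.}
$$
The right side is log-concave, and its integral tends to 1 as $\varepsilon\to0$. However, it vanishes identically unless $\varepsilon<2^{-d/2}$.

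We now show that a dependence on the dimension is unavoidable. The result is a counterpart for densities of Talagrand (1995, Proposition 2.6). It uses a periodicity obstruction of the kind noted by Liu, Sah and Sawhney (2022).

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there are a dimension $d$ and a density $g$ on $\mathbb R^d$ such that*
$$
\mathrm{TV}(g,\phi)\le\varepsilon,\qquad \mathrm{KL}(\phi\,\|\,g)\le\varepsilon,\qquad \pi_0(g*g)\le\varepsilon .
$$

*Proof.* We first construct densities $g_d$ on $\mathbb R^d$ such that $\mathrm{KL}(\phi\,\|\,g_d)\to0$ and, for large $d$, $\pi_0(g_d*g_d)\le4/5$.

Let $\omega:=2\sqrt2\,\pi$ and
$$
A:=\Big\{y\in\mathbb R^d:\sum_{j=1}^d\cos(\omega y_j)>0\Big\}.
$$
Under $\gamma$, each cosine has mean $\mu:=e^{-\omega^2/2}>0$. Hoeffding's inequality gives $\gamma(A^{\mathsf c})\le e^{-\mu^2d/2}$. Put
$$
r:=\mathbf 1_A+e^{-4d}\mathbf 1_{A^{\mathsf c}},\qquad z_d:=\int r\,d\gamma,\qquad g_d:=r\phi/z_d .
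$$
Then $z_d\to1$ and $\mathrm{KL}(\phi\,\|\,g_d)\le4d\,\gamma(A^{\mathsf c})\to0$.

Define $u$ by (10) with $q=2$ and $r_1=r_2=r$. The normalized sum of two independent vectors with density $g_d$ has density $z_d^{-2}\phi u$. The function $\phi u$ is continuous, being a rescaled convolution of two $L^2$ functions.

Suppose that $x\in\{\pm\frac14\}^d$ and $y+y'=\sqrt2\,x$. Then $\omega(y_j+y_j')=\pm\pi$, so $\cos(\omega y_j')=-\cos(\omega y_j)$ for all $j$. The points $y$ and $y'$ cannot both lie in $A$. Hence
$$
u(x)\le e^{-4d}\qquad\text{for all }x\in\{\pm\tfrac14\}^d .
$$
Let $h$ be log-concave with $h\le\phi u$ a.e., and let $K$ be the interior of the convex set $\{h>e^{-4d}\}$. On $K$ the function $h$ is continuous, so $h\le\phi u\le u$ everywhere there. Therefore $K$ contains no point of $\{\pm\frac14\}^d$.

We claim that $\gamma(K)<3/4$. Suppose otherwise. Then $K$ contains the centered ball of radius $0.6$, since a convex set missing a point of that ball lies in a half-space of Gaussian measure less than $0.73$. The gauge $p_K$ of $K$ is thus convex and $\frac53$-Lipschitz, and $K=\{p_K<1\}$.

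Let $G$ have law $\gamma$. The median of $p_K(G)$ is at most 1. Its standard deviation is at most $5/3$ by the Gaussian Poincaré inequality. A mean and a median differ by at most one standard deviation, so $\mathbb E\,p_K(G)\le8/3$. If $\sigma$ is the vector of signs of $G$, then $\mathbb E[G\mid\sigma]=\sqrt{2/\pi}\,\sigma$. Jensen's inequality gives
$$
\mathbb E\,p_K(\sigma/4)\le\frac14\sqrt{\frac\pi2}\cdot\frac83<1 .
$$
So $K$ contains a point of $\{\pm\frac14\}^d$, a contradiction.

Using the claim and $u\le1$, we get
$$
\int h\ \le\ \gamma(K)+\int\min\{\phi,e^{-4d}\}\ \le\ \frac34+e^{-2d}\int\sqrt\phi\ =\ \frac34+e^{-2d}(8\pi)^{d/4}.
$$
The last term tends to zero and $z_d\to1$. Hence $\pi_0(g_d*g_d)\le4/5$ for large $d$.

We now take products. For any two densities $k,k'$,
$$
\pi_0(k\otimes k')\le\pi_0(k)\,\pi_0(k'). \tag{14}
$$
Indeed, let $h$ be log-concave with $h(x,y)\le k(x)k'(y)$ a.e. For almost every $y$, the definition of $\pi_0(k)$ gives $\int h(x,y)\,dx\le\pi_0(k)\,k'(y)$. The left side is log-concave in $y$, as is any marginal of a log-concave function (Prékopa, 1973). Its integral is therefore at most $\pi_0(k)\pi_0(k')$.

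Choose $m$ with $(4/5)^m\le\varepsilon$. Then choose $d$ so large that $\pi_0(g_d*g_d)\le4/5$ and $m\,\mathrm{KL}(\phi\,\|\,g_d)\le\varepsilon^2$. The density $g:=g_d^{\otimes m}$ on $\mathbb R^{md}$ has the required properties, by (14), the additivity of relative entropy, and Pinsker's inequality. ∎

## 6 Conclusion and discussion

Closeness of the terms to the Gaussian guarantees no log-concave background for a single term. It guarantees one for two terms in a fixed dimension, and for three or more terms uniformly in the dimension. We end with an extension and some open questions.

### 6.1 A strongly log-concave background

The proof of Theorem 1 gives more at the price of a larger constant. Run it with $\theta=0.9$ and $\kappa=0.01$, replacing $v$ by $\theta v$ and $c$ by $c/\theta\le13/15$. The product $cv$ is unchanged, so every step remains valid. The function $\phi e^{-\psi}\mathbf 1_K$ is now $\frac1{10}$-strongly log-concave.

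For $q\ge3$, the normalized sum therefore has a $\frac1{10}$-strongly log-concave component of weight at least $1-8\sum_i\mathrm{TV}(f_i,\phi)$. The dimension-free concentration and functional inequalities for such laws apply to this component, although the terms themselves need not have any moments.

### 6.2 Open questions

The best constant in Theorem 1 lies between 1 and $(q+2)/(q-2)$, and we do not know whether it equals 1.

It would also be interesting to replace $\phi$ by an arbitrary log-concave density. Our proof uses the independence of $S$ and $Z$, which is special to the Gaussian, and it does not cover that case.
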